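# Counting the completions of a block diagonal matrix with a partially prescribed inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the diagonal blocks of a matrix and the off-diagonal blocks of its inverse are prescribed. For two diagonal blocks, Barrett, Lundquist, Johnson and Woerdeman reduced the completion problem to a quadratic matrix equation, and their answer is the model for Kronewitter's study of three by three problems. We ask how many completions there are with three or more diagonal blocks, and whether a comparable reduction exists.

We give an exact count for generic complex data, with any number of blocks of any sizes. Two blocks of size $m$ give $2^m$ completions, while three give $\exp(\Theta(m^2))$.

We then prove that, for three or more blocks of equal size, the Galois group of the problem is the full symmetric group. Hence no sequence of root extractions and smaller eigenvalue problems can produce a completion.

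## 1 The problem

We study a matrix inverse completion problem of the kind described by Kronewitter [K]. Some blocks of two square complex matrices $A$ and $B$ are prescribed. A *completion* is a choice of the other blocks such that
$$AB=BA=I. \tag{1}$$

### 1.1 A sample problem

Let $k_1,\dots,k_9$ be given $m\times m$ matrices. In how many ways can $u_1,\dots,u_9$ be chosen so that
$$A=\begin{pmatrix}k_1&u_1&u_2\\u_3&k_2&u_4\\u_5&u_6&k_3\end{pmatrix},\qquad B=\begin{pmatrix}u_7&k_4&k_5\\k_6&u_8&k_7\\k_8&k_9&u_9\end{pmatrix} \tag{2}$$
satisfy (1)? Can the completions be found by solving a few quadratic matrix equations?

This is the direct analogue of the two by two problem of [BLJW]. The three by three problems analyzed in [K] have eleven known blocks, so generic data admit no completion. In (2) the number of known entries equals the number of degrees of freedom.

### 1.2 The general block diagonal problem

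Partition $A$ and $B$ into $n\times n$ block matrices whose $(i,j)$ blocks have size $m_i\times m_j$, and put $M=\sum m_i$. The known blocks are the $A_{ii}$ and the $B_{ij}$ with $i\ne j$. The completions form the fibres of the map
$$\Phi:GL_M\to\mathbb C^{M^2},\qquad A\mapsto\big((A_{ii})_i,\ ((A^{-1})_{ij})_{i\ne j}\big).$$
Let $N(m_1,\dots,m_n)$ be the number of points in a generic fibre. When all blocks have size $m$, we write $N_n(m)$.

## 2 The solution

The count is obtained by attaching a symmetric function to each diagonal block, multiplying these functions, and applying a linear functional.

### 2.1 Some symmetric functions

We use the notation of [Md]. Thus $s_\lambda$ is a Schur function, $\lambda'$ is the conjugate of $\lambda$, and $H(z)=\sum h_rz^r$ generates the complete symmetric functions.

**Definition 2.1.** For a partition $\lambda$ with at most $k$ parts, let
$$g_\lambda=[z_1^{\lambda_1}\cdots z_k^{\lambda_k}]\ \prod_{i=1}^kH(z_i)(1-z_i)^{\lambda_i+k-i}\prod_{i<j}\frac{1-z_j/z_i}{1-z_i+z_j}, \tag{3}$$
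where each $(1-z_i+z_j)^{-1}$ is expanded as a power series. Let $\mathcal P_m$ be the set of the $2^m$ self-conjugate partitions inside the $m\times m$ square, and put
$$\gamma_m=\sum_{\lambda\in\mathcal P_m}g_\lambda .$$

Setting $z_k=0$ when $\lambda_k=0$ shows that (3) is independent of $k$. By the Jacobi–Trudi identity, $g_\lambda$ equals $s_\lambda$ plus terms of lower degree. The $g_\lambda$ are therefore a basis of the symmetric functions.

**Definition 2.2.** The linear functional $\langle\,\cdot\,\rangle$ is given in Frobenius notation by
$$\langle1\rangle=1,\qquad \big\langle s_{(a_1,\dots,a_r\mid b_1,\dots,b_r)}\big\rangle=\det\left[\binom{a_i+b_j}{a_i}\right]_{i,j=1}^r .$$

### 2.2 A sample answer

For two blocks of size $m$, the answer of [BLJW], recalled in [K], is that the completions correspond to the solutions $Y=A_{22}B_{22}$ of
$$Y^2-Y=A_{22}B_{21}A_{11}B_{12}. \tag{4}$$
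For generic data there are $2^m$ solutions. They are found by one diagonalization and $m$ square roots.

For problem (2), Definition 2.1 gives
$$\gamma_1=s_1,\qquad \gamma_2=s_{22}-2s_{21}+2s_2+2s_{11}.$$
By Theorem 1 below, there are $\langle\gamma_1^3\rangle=\langle s_3+2s_{21}+s_{111}\rangle=6$ completions when $m=1$. A longer expansion gives $\langle\gamma_2^3\rangle=86$ completions when $m=2$.

## 3 Main results on block diagonal completion problems

### 3.1 The number of completions

**Theorem 1.** *For all positive integers $m_1,\dots,m_n$,*
$$N(m_1,\dots,m_n)=\langle\gamma_{m_1}\cdots\gamma_{m_n}\rangle .$$

**Corollary 1.** *If $a\ge b\ge1$, then $N(a,b)=2^b$ and $N(a,b,1)=2^b(b+2)$.*

### 3.2 Growth with the block size

**Theorem 2.** *Let $n\ge3$, $m\ge1$ and $k=\lfloor n/2\rfloor$. Then*
$$(k/e)^{km^2}\le N_n(m)\le(2048\,n)^{nm^2/2}\qquad\text{and}\qquad N_n(m)\ge(3/e)^{3\lfloor m/9\rfloor^2}.$$
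*In particular,*
$$\log N_n(m)=\tfrac12nm^2\log n+O(nm^2)$$
*with an absolute implied constant, and $\log N_n(m)=\Theta(m^2)$ for each fixed $n\ge3$.*

### 3.3 The Galois group

Let $\mathbb K$ be the field of rational functions over $\mathbb C$ in the entries of the known blocks. Through $\Phi$, the function field $\mathbb E$ of $GL_M$ is a finite extension of $\mathbb K$. The *Galois group of the problem* is the group of its normal closure, acting on the completions.

**Theorem 3.** *For $n\ge3$ blocks of any common size $m$, the Galois group is the full symmetric group on the $N_n(m)$ completions.*

**Corollary 2.** *In this setting, extend $\mathbb K$ by finitely many steps, each adjoining a radical or a root of a polynomial of degree less than $N_n(m)$. Then no completion has all its entries in the resulting field.*

The usual solution of a Riccati equation with $m\times m$ coefficients needs only rational operations and the eigenvalues of a $2m\times2m$ matrix. We will see that $N_n(m)\ge N(m,m,1)>2m$. So no number of steps like (4) can solve problem (2) for generic data.

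### 3.4 Earlier work and the scope of the method

The closest results on these problems are the two-block theorem of [BLJW] and the Gröbner basis computations of [K]. For symmetric matrices with $1\times1$ blocks, the same equations define the dual maximum likelihood degree of correlation matrices, tabulated by Améndola and Zwiernik [AZ]. Our concern is with blocks that do not commute.

Counting critical points by logarithmic Chern classes goes back at least to [CHKS] and [Hu]. Up to signs, the $g_\lambda$ are the Chern classes of Schubert cells computed by Aluffi and Mihalcea [AM]. The determinants in Definition 2.2 come from Parusiński and Pragacz [PP]. The use of simple branching to find Galois groups follows Harris [Ha]. The main new steps are the identification of $\gamma_m$ as the contribution of a matrix block, and the irreducibility of the Jacobian of $\Phi$.

Our results concern generic complex data. We do not count real completions, and the constants in Theorem 2 are far from sharp.

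## 4 Solving the counting problem

### 4.1 Background on Chern classes

We write $\chi$ for the Euler characteristic of a complex variety. It is additive, and it is unchanged on passing to the fixed points of a torus action.

Let $Gr(k,V)$ be a Grassmannian and $F$ a complete flag in $V$. The Schubert cell $\Omega_\lambda(F)\cong\mathbb C^{|\lambda|}$ consists of the subspaces $W$ for which $\dim(W\cap F_i)$ increases exactly at the indices $w_j=\lambda_{k+1-j}+j$. We call these indices the *jumps* of $\lambda$. When $\dim V=2k$, the jumps of $\lambda'$ are the indices not of the form $2k+1-w_j$.

Put $\Omega^\nu(F)=\Omega_{\nu^c}(F)$, where $\nu^c$ is the complement of $\nu$ in the $k\times(\dim V-k)$ rectangle. This cell has codimension $|\nu|$. On a product of Grassmannians, $\nu$ denotes a tuple of partitions. Finally, $z_1,\dots,z_k$ denote the Chern roots of the dual tautological bundle.

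We use four published facts.

**(F1)** A locally closed subset $Z$ of a smooth projective variety $Y$ has a Chern–Schwartz–MacPherson class $c_*(Z)\in H_*(Y)$, with $\int c_*(Z)=\chi(Z)$ [MP]. It is compatible with morphisms that map $Z$ isomorphically onto its image, and with products [Kw]. If $Z$ is the complement of a simple normal crossing divisor $\mathcal D=\sum\mathcal D_i$, then
$$c_*(Z)=c(TY(-\log\mathcal D))=c(TY)\big/\textstyle\prod(1+\mathcal D_i).$$

**(F2)** If $Y$ is a product of Grassmannians and $\sigma Z'$ is a generic translate of $Z'$, then
$$\chi(Z\cap\sigma Z')=\int c_*(Z)\,c_*(Z')/c(TY).$$
This is [S, Theorem 1.2] combined with Kleiman transversality.

**(F3)** If in addition $Z$ and $Z'$ are smooth, affine and irreducible, then by [SSW]
$$(-1)^{\dim Z+\dim Z'-\dim Y}\chi(Z\cap\sigma Z')\ge0 .$$

**(F4)** The open cell of $Y=Gr(k,V)$ satisfies
$$c_*(\Omega^\emptyset)/c(TY)=\sum_\mu(-1)^{|\mu|}\langle s_\mu\rangle\,s_\mu(z).$$
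This is the formula of [PP] for the locus where a map of bundles of equal rank is invertible; see also [FR].

To $Z\subset Gr(k,V)$ we attach the symmetric function
$$\operatorname{cl}(Z)=\int c_*(Z)\prod_iH(-z_i)=\sum_\mu(-1)^{|\mu|}\Big(\int c_*(Z)\,s_\mu(z)\Big)s_\mu .$$
Direct sum embeds a product of Grassmannians in a larger Grassmannian. Under this embedding, (F1) gives $\operatorname{cl}(Z\times Z')=\operatorname{cl}(Z)\operatorname{cl}(Z')$.

The next lemma restates results of [AM], [AMSS] and [PP] in our notation.

**Lemma 1.** *Let $G$ be a generic flag, or a tuple of generic flags.*

*(a) $\operatorname{cl}(\Omega_\lambda)=(-1)^{|\lambda|}g_\lambda$.*

*(b) On a product of Grassmannians, $c_*(Z)=\sum_\nu\chi(Z\cap\Omega^\nu(G))\,c_*(\Omega_\nu)$.*

*(c) On a Grassmannian, $\chi(Z\cap\Omega^\emptyset(G))=\langle\operatorname{cl}(Z)\rangle$.*

**Proof.** (a) The chains $W_1\subset\dots\subset W_k$ with $\dim W_j=j$ and $W_j\subset F_{w_j}$ form a tower of projective bundles. The cell is the complement of the $k$ divisors $W_j\subset F_{w_j-1}$, which have normal crossings. Put $y_j=c_1((W_j/W_{j-1})^*)$. By (F1), the class of the cell in the tower is
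$$\prod_j(1+y_j)^{w_j-1}\Big/\prod_{i<j}(1+y_j-y_i).$$
To integrate over the tower, one multiplies by $\prod_{i<j}(y_j-y_i)$ and takes the coefficient of $\prod y_j^{w_j-1}$. Apply this to the displayed class times $\prod H(-y_j)$. The formal substitution $y_{k+1-i}=-z_i$ gives $(-1)^{|\lambda|}$ times (3).

(b) By (F2), both sides are linear in $c_*(Z)$. The classes of cells form a basis, so we may take $Z=\Omega_\lambda(F)$. The flags $F$ and $G$ are opposite, and the torus preserving both has one fixed point in each cell. Hence $\chi(\Omega_\lambda(F)\cap\Omega^\nu(G))=\delta_{\lambda\nu}$.

(c) Combine (F2) and (F4). $\Box$

### 4.2 A geometric interpretation of the completion problem

Let $L$ be the space of block diagonal matrices, of dimension $p=\sum m_i^2$. Put $D=\operatorname{diag}(A_{ii})$, and let $B_0$ be a matrix with the prescribed off-diagonal blocks of $B$. For $X\in L$ define
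$$f(X)=\det(B_0+X),\qquad \ell(X)=\operatorname{tr}(DX).$$
Since $d\log f=\operatorname{tr}((B_0+X)^{-1}dX)$, the matrix $B=B_0+X$ gives a completion exactly when $d\log f=d\ell$.

**Lemma 2.** *Let $f$ be a nonzero polynomial on $\mathbb C^p$ and let $U=\{f\ne0\}$. Let $\ell$ be a linear form and $c$ a constant, with $\ell-c$ generic.*

*(a) The equation $d\log f=d\ell$ has $(-1)^p\chi(U\cap\{\ell\ne c\})$ solutions in $U$.*

*(b) The set $\{(x,t)\in U\times\mathbb C^*:d\log f=t\,d\ell\}$ is proper over $\mathbb C^*$.*

**Proof.** Choose a smooth projective compactification $\bar U\to\mathbb P^p$ that is an isomorphism over $U$ and has a simple normal crossing boundary $\mathcal D$. Let $E$ and $E'$ be the pullbacks of the hyperplane at infinity and of the hyperplane $\ell=c$. By Bertini's theorem, $E'$ is smooth and transverse to every stratum of $\mathcal D$.

For $t\neq0$, the form $\omega_t=d\log f-t\,d\ell$ is a section of $\Omega^1_{\bar U}(\log\mathcal D)(E)$. We claim that it has no zero on $\mathcal D$. At a point of $\mathcal D\setminus E$, the form $d\ell$ is regular and $d\log f$ has a positive residue. Near a point of $E$, write $\ell-c=u/v$, where $u$ and $v$ are local equations of $E'$ and $E$. Then
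$$v\omega_t=v\,d\log f-t\,du+tu\,d\log v .$$
The first term vanishes at the point. If $u\ne0$ there, the last term has a nonzero residue. If $u=0$, the value is $-t\,du$, which is nonzero by transversality. This proves the claim, and (b) follows.

For generic $\ell$, the zeros of $\omega_1$ in $U$ are simple. Their number is
$$\int c_p\big(\Omega^1_{\bar U}(\log\mathcal D)(E)\big)=(-1)^p\int\frac{c(T\bar U(-\log\mathcal D))}{1+E}.$$
Since $E$ and $E'$ are linearly equivalent, (F1) applied to $\mathcal D+E'$ gives (a). $\Box$

### 4.3 Proof of Theorem 1

Identify each diagonal block of $X\in L$ with its graph. Then $L$ is an open subset of $Y=\prod Gr(m_i,2m_i)$, which embeds in $Gr(M,2M)$ by direct sum. We have $f(X)\ne0$ exactly when the graphs of $X$ and $-B_0$ are complementary. The diagonal blocks of $B_0$ are arbitrary, so we may take $B_0$ generic. Then $U=L\cap\Omega^\emptyset(G)$ for a generic flag $G$.

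Let $Z=\{X\in L:\operatorname{tr}X\ne0\}$. For invertible $D$, the set $\{\ell\ne c\}$ is a translate of $Z$ by the connected group $\prod GL_{2m_i}$, so it has the same class. Both numbers in Lemma 2(a) depend constructibly on $(B_0,D,c)$, so the order of the generic choices does not matter. Lemmas 2(a) and 1(c) give
$$N(m_1,\dots,m_n)=(-1)^p\langle\operatorname{cl}(Z)\rangle. \tag{5}$$

We compute $c_*(Z)$ on $Y$ by Lemma 1(b). Take a generic flag in one factor $\mathbb C^m\oplus\mathbb C^m$. Its middle subspace is a graph, and after translating the corresponding block of $X$ we may assume that it is $\mathbb C^m\oplus0$. Doing this in every factor turns $Z$ into $\{\operatorname{tr}X\ne c_0\}$ with $c_0\neq0$.

The flag now amounts to two flags in $\mathbb C^m$, and these are opposite. A simultaneous change of basis in the two copies of $\mathbb C^m$ preserves the trace. We may therefore assume that the flag is defined by the ordered basis
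$$e_1,\dots,e_m,\ e'_m,\dots,e'_1,$$
where $e_j$ and $e_j'$ are the two copies of a basis vector.

The torus that scales $e_j$ and $e_j'$ by a common factor preserves the flags. It acts on $X$ by conjugation, so it preserves $Z$, and its fixed points in $L$ are the diagonal matrices.

The graph of $\operatorname{diag}(x_1,\dots,x_m)$ is spanned by the vectors $e_j+x_je_j'$. It has a jump at $j$ if $x_j=0$, and at $2m+1-j$ otherwise. Thus a cell $\Omega_\kappa$ contains diagonal matrices exactly when $\kappa$ has one jump in each pair $\{j,2m+1-j\}$, that is, when $\kappa=\kappa'$. In that case it contains precisely the diagonal matrices with one particular support $S$, and
$$|\kappa|=\sum_{j\in S}(2m+1-2j)\equiv|S|\pmod2 .$$

Now take a product of such cells, and let $s$ be the total size of the supports. The fixed locus of its intersection with $Z$ is
$$\{x\in(\mathbb C^*)^s:x_1+\dots+x_s\ne c_0\},$$
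which has Euler characteristic $(-1)^s$. A partition in a square is self-conjugate exactly when its complement is. Hence $\chi(Z\cap\Omega^\nu)=(-1)^{p-\sum|\nu_i|}$ if every $\nu_i$ lies in $\mathcal P_{m_i}$, and it is $0$ otherwise.

Lemma 1(a) and (b) now give $\operatorname{cl}(Z)=(-1)^p\gamma_{m_1}\cdots\gamma_{m_n}$. The theorem follows from (5). $\Box$

### 4.4 Products of the $g_\lambda$ and proof of Corollary 1

**Lemma 3.** *(a) $\langle g_\lambda g_\mu\rangle$ is $1$ if $\mu=\lambda'$ and is $0$ otherwise.*

*(b) The coefficient of $g_\nu$ in $g_\lambda g_\mu$ is nonnegative. If $|\nu|=|\lambda|+|\mu|$, it is the Littlewood–Richardson coefficient $c^\nu_{\lambda\mu}$.*

*(c) $s_1g_\lambda=\sum_\mu(g_\lambda+g_\mu)$, where $\mu$ runs over the partitions obtained from $\lambda$ by adding or removing one box.*

**Proof.** (a) Take $V=\mathbb C^{2k}$ with $k$ large, and embed $\Omega_\lambda(F)\times\Omega_\mu(F)$ in $Gr(2k,V\oplus V)$. A generic open cell consists of the complements of the graph of a generic $u\in GL(V)$. By Lemma 1, $(-1)^{|\lambda|+|\mu|}\langle g_\lambda g_\mu\rangle$ is the Euler characteristic of
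$$\{(W,W')\in\Omega_\lambda(uF)\times\Omega_\mu(F):W\cap W'=0\}.$$
The torus preserving $F$ and $uF$ fixes one pair in the product of cells. By the description of the jumps of $\lambda'$, that pair is complementary exactly when $\mu=\lambda'$.

(b) By Lemma 1, the coefficient is $(-1)^{|\lambda|+|\mu|-|\nu|}\chi((\Omega_\lambda\times\Omega_\mu)\cap\Omega^\nu(G))$. This is nonnegative by (F3). For the second statement, compare terms of top degree.

(c) The coefficients of $g_\nu$ with $|\nu|>|\lambda|$ follow from Pieri's rule. By (a), the coefficient of $g_\nu$ in $s_1g_\lambda$ equals that of $g_{\lambda'}$ in $s_1g_{\nu'}$, which settles $|\nu|<|\lambda|$.

For the remaining degree, (3) gives
$$g_\lambda=s_\lambda-\sum_{(i,j)\text{ removable}}(i+j-1)\,s_{\lambda-(i,j)}+\text{lower terms}.$$
Consider the degree $|\lambda|$ part of $s_1g_\lambda-\sum g_{\lambda+\square}$. Terms that add one box and remove a different one cancel. What remains is $s_\lambda$ times the sum of $i+j-1$ over addable boxes, minus the same sum over removable boxes.

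The addable boxes lie in row $1$ and in the rows just below removable boxes, and similarly for columns. If there are $r$ removable boxes, the difference is therefore $2r+1$. This is the number of partitions $\mu$ in the statement. $\Box$

**Proof of Corollary 1.** Lemma 3(a) gives $\langle\gamma_a\gamma_b\rangle=|\mathcal P_b|=2^b$.

The boundary path of $\lambda\in\mathcal P_b$ has $2b$ steps. The first $b$ are arbitrary and determine the rest. Hence the mean number of removable boxes is $(2b-2)/4+1/2=b/2$, and the mean number of neighbours $\mu$ is $b+1$. Exactly one neighbour is self-conjugate. It is obtained by exchanging the two middle steps, and it lies in $\mathcal P_b$. Thus $\langle\gamma_a\,s_1\gamma_b\rangle=2^b(b+1)+2^b$. $\Box$

### 4.5 Proof of Theorem 2

#### 4.5.1 The upper bound

For $\lambda\in\mathcal P_m$, take $k=m$ in (3) and write
$$\prod_i(1-z_i)^{\lambda_i+m-i}\prod_{i<j}(1-z_i+z_j)^{-1}=\sum_\beta u_\beta z^\beta .$$
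Then $g_\lambda=\sum u_\beta s_{\lambda-\beta}$. Each Jacobi–Trudi determinant $s_{\lambda-\beta}$ is zero or a signed Schur function, and it is zero if $|\beta|>m^2$. Majorize the factors by powers of $1+z_i$ and by $(1-z_i-z_j)^{-1}$, and evaluate at $z_i=1/4$. This gives
$$\sum_{|\beta|\le m^2}|u_\beta|\le4^{m^2}(5/4)^{3m^2/2}\,2^{m^2/2}\le8^{m^2}.$$
So the absolute values of the Schur coefficients of $\gamma_m$ sum to at most $16^{m^2}$.

Consider a product $s_{\mu_1}\cdots s_{\mu_n}=\sum c_\nu s_\nu$ of degree $t\le nm^2$. It is the characteristic of a representation of $S_t$ induced from an irreducible representation of a subgroup of index at most $n^t$. By Frobenius reciprocity, $\sum c_\nu^2\le n^t$.

The determinant $\langle s_\nu\rangle$ counts families of nonintersecting lattice paths with at most $t$ steps in all, so it lies between $0$ and $2^t$. There are at most $2^t$ partitions of $t$. By Cauchy–Schwarz, $\langle s_{\mu_1}\cdots s_{\mu_n}\rangle\le(8n)^{t/2}$. Hence
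$$N_n(m)\le16^{nm^2}(8n)^{nm^2/2}=(2048\,n)^{nm^2/2}.$$

#### 4.5.2 The lower bounds

By Lemma 3, every term $\langle g_{\lambda_1}\cdots g_{\lambda_n}\rangle$ in Theorem 1 is nonnegative, so terms may be discarded. In particular, $N$ does not decrease when a block is enlarged or a new block is added.

Let $(r^r)$ be the $r\times r$ square, and write $s_{(r^r)}^k=\sum c_\alpha s_\alpha$. Then $c_\alpha=c_{\alpha'}$, and we claim that
$$\sum c_\alpha^2\ge(k/e)^{kr^2}. \tag{6}$$
Let $\Pi$ be the product of the hook lengths of the square. Their mean is $r$, so $\Pi\le r^{r^2}$. If $f^\alpha$ counts standard tableaux, then $\sum c_\alpha f^\alpha=(kr^2)!/\Pi^k$ and $\sum(f^\alpha)^2=(kr^2)!$. Cauchy–Schwarz gives $\sum c_\alpha^2\ge(kr^2)!/\Pi^{2k}$, which implies (6).

Take $r=m$ and $k=\lfloor n/2\rfloor$. Lemma 3 gives
$$N_n(m)\ge\big\langle g_{(m^m)}^k\,g_{(m^m)}^k\big\rangle\ge\sum c_\alpha^2,$$
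which proves the first lower bound.

For the second, take $k=3$ and $r=\lfloor m/9\rfloor$. Place seven squares, with sides $r,r,r,3r,r,r,r$, corner to corner along the antidiagonal of a $9r\times9r$ square. Let $\lambda$ consist of the boxes to their left, and let $\nu$ be $\lambda$ together with the seven squares. Then $\lambda,\nu\in\mathcal P_m$ and
$$s_{\nu/\lambda}=s_{(r^r)}^3\;s_{((3r)^{3r})}\;s_{(r^r)}^3 .$$

Each $\alpha$ with $c_\alpha\ne0$ fits in a $3r\times3r$ square. Form $\mu(\alpha)\in\mathcal P_m$ by attaching $\alpha$ to the right of a $3r\times3r$ square and $\alpha'$ below it. These partitions are distinct, and $s_{\mu(\alpha)}$ occurs in $s_\alpha\,s_{((3r)^{3r})}\,s_{\alpha'}$. Therefore
$$N_n(m)\ge\sum_\alpha\langle g_\lambda g_{\mu(\alpha)}g_\nu\rangle=\sum_\alpha c^\nu_{\lambda\,\mu(\alpha)}\ge\sum_\alpha c_\alpha^2\ge(3/e)^{3r^2}.\qquad\Box$$

### 4.6 Proof of Theorem 3

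From now on $n\ge3$, all blocks have size $m$, and $B_0$ has zero diagonal blocks. We write $\operatorname{Mat}_m$ for the space of $m\times m$ matrices.

#### 4.6.1 The Jacobian

In the coordinates $B=A^{-1}$, the differential of $\Phi$ sends $\dot B$ to the diagonal blocks of $-A\dot BA$ and the off-diagonal blocks of $\dot B$. Its kernel is the radical of the quadratic form
$$q_A(X)=\operatorname{tr}(AXAX),\qquad X\in L.$$
Up to a constant, its determinant is the polynomial $J(A)=\det q_A$.

Call a matrix *separated* if its eigenvalues have distinct squares and no nonempty subset of them sums to zero. A separated matrix is invertible.

**Proposition 1.** *The polynomial $J$ is irreducible. At a generic zero $A$ of $J$, the radical of $q_A$ is spanned by one matrix $X$, and $XA$ is separated.*

We first treat a simpler determinant, which will appear as a leading term of $J$.

**Lemma 4.** *Let $\rho\ge3$. For $T,\delta_1,\dots,\delta_\rho\in\operatorname{Mat}_m$, let $\Psi_m(T,\delta)$ be the determinant of the quadratic form*
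$$P\mapsto\operatorname{tr}(TP^2)+\sum_{\alpha=1}^\rho\operatorname{tr}(\delta_\alpha P\delta_\alpha P),\qquad P\in\operatorname{Mat}_m. \tag{7}$$
*Then $\Psi_m$ is irreducible. Moreover, every $P_0$ sufficiently near $I$ spans the radical of some form (7).*

**Proof.** For $m=1$ the polynomial is monic and linear in $T$.

Let $m=2$ and $k=\rho+2\ge5$. Consider the form $\sum_{\alpha=1}^k\operatorname{tr}(\delta_\alpha P\delta_\alpha P)$, and let $\Theta$ be its determinant. The ten distinct entries of its symmetric $4\times4$ matrix are, in some order, the ten inner products of the four vectors $((\delta_\alpha)_{ij})_\alpha\in\mathbb C^k$.

Since $k\ge5$, these inner products freely generate the ring of $SO_k$-invariants. Every irreducible factor of $\Theta$ is invariant, because $SO_k$ is connected and has no nontrivial characters. The generic symmetric determinant is irreducible, so $\Theta$ is irreducible.

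A linear change of variables replaces the last two summands by $\operatorname{tr}(T_1PT_2P)$. Where $T_2$ is invertible, the substitution $P\mapsto PT_2^{-1}$ gives
$$\Theta=(\det T_2)^4\,\Psi_2(T_2^{-1}T_1,T_2^{-1}\delta).$$
Hence $\Psi_2$ is irreducible.

Now let $m>2$. On diagonal matrices, $\Psi_m$ restricts to a constant multiple of $\prod_{a,b}\psi_{ab}$, where
$$\psi_{ab}=\psi_{ba}=\tfrac12(T_{aa}+T_{bb})+\sum_\alpha(\delta_\alpha)_{aa}(\delta_\alpha)_{bb}.$$
Let $F$ be an irreducible factor of $\Psi_m$ whose diagonal restriction is divisible by $\psi_{11}$.

Restrict first to matrices that are diagonal except for an upper left $2\times2$ block. There $\Psi_m=\Psi_2\Psi'$, and the diagonal restriction of $\Psi'$ is prime to $\psi_{11}$. So $\Psi_2$ divides this restriction of $F$, and $\psi_{11}\psi_{22}\psi_{12}^2$ divides the diagonal restriction of $F$.

The connected group $PGL_m$, acting by conjugation, fixes $F$. We may therefore permute indices, and the whole product $\prod\psi_{ab}$ divides the diagonal restriction of $F$. Give $T$ weight $2$ and $\delta$ weight $1$. Then $F$ and $\Psi_m$ have the same weighted degree, so $\Psi_m$ is irreducible.

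For the last statement, choose Hermitian $\delta_\alpha$ whose joint commutant consists of the scalars. For $P_0$ near $I$, the equation
$$\tfrac12(TP_0+P_0T)+\sum\delta_\alpha P_0\delta_\alpha=0$$
has a unique solution $T$, which depends continuously on $P_0$. This equation says that $P_0$ lies in the radical of (7).

At $P_0=I$ we have $T=-\sum\delta_\alpha^2$, and the radical is the kernel of $\sum(\operatorname{ad}\delta_\alpha)^2$. The operators $\operatorname{ad}\delta_\alpha$ are self-adjoint, so this kernel is $\mathbb CI$. The radical therefore stays one-dimensional for $P_0$ near $I$. $\Box$

#### 4.6.2 Proof of Proposition 1

*The scalar case.* Let $J^{(n)}(a)=\det(a_{ij}a_{ji})$ for $a\in\operatorname{Mat}_n$. We show by induction that it is irreducible for $n\ge3$. Write
$$J^{(n)}=a_{nn}^2J^{(n-1)}+J',$$
where $J'$ does not involve $a_{nn}$. The polynomial $J^{(n-1)}$ is squarefree, and each of its irreducible factors involves $a_{11}$. For $n=3$ this holds because $J^{(2)}=(a_{11}a_{22})^2-(a_{12}a_{21})^2$, and for larger $n$ it holds by induction.

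The coefficient of $(a_{1n}a_{n1})^2$ in $J'$ is nonzero and free of $a_{11}$. Thus $J'$ is prime to $J^{(n-1)}$, and Eisenstein's criterion applies to the reversed polynomial in $a_{nn}$.

*A base point.* Let $\zeta=e^{\pi i/n}$, and let $C$ be the circulant square root of the cyclic shift with eigenvalues $1,\zeta,\dots,\zeta^{n-1}$. These lie in an open half-plane, so $C$ is separated. A geometric sum gives its entries, and
$$C_{jk}C_{kj}=\frac{2}{n^2\zeta\,\big(\cos(\pi/n)-\cos(2\pi(j-k)/n)\big)} .$$
The rows of the matrix $(C_{jk}C_{kj})$ sum to zero, since $C^2$ has zero diagonal. Its off-diagonal entries are positive multiples of $\zeta^{-1}$. It is therefore a multiple of the Laplacian of a connected weighted graph. So the form $\operatorname{tr}(CyCy)$ on diagonal matrices $y$ has radical $\mathbb CI$. Choose an orthonormal basis $y_1,\dots,y_{n-1}$ of a complement of this radical.

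*The leading term.* Let $(E_\alpha)$ be a basis of the hyperplane $\mathfrak h=\{E\in\operatorname{Mat}_n:\operatorname{tr}(CE)=0\}$. Put
$$A=C\otimes I+\varepsilon\sum_\alpha E_\alpha\otimes\delta_\alpha+\varepsilon^2\,C^{-1}\otimes K,\qquad X=I\otimes P+\sum_sy_s\otimes P_s .$$
For $\varepsilon\ne0$, the pair $(\delta,K)$ gives affine coordinates on $\operatorname{Mat}_M$ centred at $C\otimes I$. Set
$$\xi_s=\sum_\alpha\operatorname{tr}(CE_\alpha y_s)\delta_\alpha,\qquad \eta_s=\sum_\alpha\operatorname{tr}(E_\alpha Cy_s)\delta_\alpha .$$
The parts of $q_A(X)$ that are quadratic in $P$, mixed, and quadratic in the $P_s$ are respectively
$$\varepsilon^2\Big(2n\operatorname{tr}(KP^2)+\sum_{\alpha,\beta}\operatorname{tr}(E_\alpha E_\beta)\operatorname{tr}(\delta_\alpha P\delta_\beta P)\Big)+O(\varepsilon^3),$$
$$2\varepsilon\sum_s\operatorname{tr}\big((P\xi_s+\eta_sP)P_s\big)+O(\varepsilon^2),\qquad\sum_s\operatorname{tr}(P_s^2)+O(\varepsilon).$$
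Eliminating the $P_s$ leaves the Schur complement
$$\varepsilon^2\Big(\operatorname{tr}(TP^2)+\sum_{\alpha,\beta}\kappa(E_\alpha,E_\beta)\operatorname{tr}(\delta_\alpha P\delta_\beta P)\Big)+O(\varepsilon^3).$$
Here $T=2nK-2\sum\xi_s\eta_s$, and $\kappa$ is the symmetric bilinear form with
$$\kappa(E,E)=\operatorname{tr}(E^2)-\sum_s\big(\operatorname{tr}(CEy_s)\big)^2-\sum_s\big(\operatorname{tr}(ECy_s)\big)^2 .$$

On $\mathfrak h$, the form $\operatorname{tr}(E^2)$ has rank at least $n^2-2$. Hence $\kappa$ has rank
$$\rho\ge n^2-2-2(n-1)=n^2-2n\ge3 .$$
Choose the $E_\alpha$ so that $\kappa$ is a sum of $\rho$ squares. The leading form is then (7), and
$$J(A)=\varepsilon^{2m^2}\big(c_1\Psi_m(T,\delta)+O(\varepsilon)\big),\qquad c_1\ne0. \tag{8}$$
The change from $(\delta,K)$ to $(\delta,T)$ is a polynomial automorphism.

*Irreducibility.* Suppose that $J=F_1F_2$ with both factors nonconstant. Both are homogeneous. Up to a constant, $J(a\otimes I)=J^{(n)}(a)^{m^2}$. So each $F_i(a\otimes I)$ is a multiple of a positive power of $J^{(n)}(a)$, and each $F_i$ vanishes at $C\otimes I$. The lowest terms in $\varepsilon$ of $F_1(A)$ and $F_2(A)$ are therefore nonconstant polynomials in $(\delta,T)$. By (8) their product is $c_1\Psi_m$, contrary to Lemma 4.

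*The radical.* The remaining assertion is a Zariski open condition on the irreducible hypersurface $J=0$, so one example suffices. Choose $P_0$ near $I$ with algebraically independent eigenvalues. Then $C\otimes P_0$ is separated. Choose $(T,\delta)$ by Lemma 4 so that $P_0$ spans the radical of (7).

Since $\Psi_m$ is not identically zero, the function $\varepsilon^{-2m^2}J(A)$ has zeros with $\varepsilon\ne0$ arbitrarily near $(T,\delta,0)$. At those zeros, the radical of $q_A$ is spanned by a matrix $X$ near $I\otimes P_0$. Then $XA$ is near $C\otimes P_0$, so it is separated. $\Box$

#### 4.6.3 The monodromy

Let $R=\{J=0\}\subset GL_M$, and let $\Delta$ be the closure of $\Phi(R)$. We first claim that, if $\Delta$ is a hypersurface, then a generic point of $\Delta$ has exactly one preimage in $R$, with ramification index $2$.

Every such preimage $A$ is a generic point of $R$. The index is $2$ because $J$ vanishes simply along $R$. Let $X$ span the radical of $q_A$. Then $AXA$ has zero diagonal blocks, so the linear form
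$$(\dot D,\dot B_0)\mapsto\operatorname{tr}(X\dot D)+\operatorname{tr}(AXA\,\dot B_0)$$
annihilates the image of $d\Phi$. That image is the tangent hyperplane of $\Delta$.

If $A'\in R$ is another preimage, its linear form is proportional to this one. After scaling, it has the same $X$, and $A'XA'=AXA$. Thus $XA$ and $XA'$ have the same square, which has distinct eigenvalues. They are therefore simultaneously diagonalizable, with eigenvalues that agree up to sign. They also have the same trace, because $A$ and $A'$ have the same diagonal blocks. Since $XA$ is separated, no sign changes, and $A=A'$. This proves the claim.

Now fix generic $(D,B_0)$, with the first entry of $D$ normalized to $1$. Let $\Gamma$ be the preimage under $\Phi$ of the punctured line $\{(tD,B_0):t\in\mathbb C^*\}$. By Lemma 2(b), $\Gamma$ is proper over $\mathbb C^*$.

These punctured lines are the orbits of a free $\mathbb C^*$-action. A generic one therefore avoids any given subvariety of codimension two, and meets $\Delta$ transversally if at all. By the claim, the local monodromy of $\Gamma$ at each branch point in $\mathbb C^*$ is a transposition.

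To study $t=0$, write $B=t^{-1}Y+B_0$ with $Y\in L$. The equations of $\Gamma$ say that the block diagonal part of $(Y+tB_0)^{-1}$ is $D$. At $t=0$ they have the nondegenerate solution $Y=D^{-1}$. The implicit function theorem gives a convergent series $Y(t)$ with coefficients in $\mathbb K_0=\mathbb C(D,B_0)$. In particular, the monodromy $\sigma$ around $t=0$ fixes a sheet.

The same series embeds $\mathbb E$ in $\mathbb K_0((t))$ over $\mathbb K=\mathbb K_0(t)$. Hence $\mathbb K_0$ is algebraically closed in $\mathbb E$, and the generic curve $\Gamma$ is irreducible. Its monodromy group $G$ is therefore transitive.

Let $G_1$ be the normal subgroup generated by the transpositions in $G$. Then $G=G_1\langle\sigma\rangle$. Since $\sigma$ fixes a sheet, $G_1$ is also transitive. A transitive group generated by transpositions is the full symmetric group. Finally, $G$ is contained in the monodromy group of $\Phi$, which is the Galois group [Ha]. This proves Theorem 3. $\Box$

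**Proof of Corollary 2.** Put $N=N_n(m)$, so that $N\ge N(1,1,1)=6$. Enlarge each step to a splitting field. Its group is then cyclic or has order at most $(N-1)!$.

Suppose that the Galois group of the problem contains the alternating group $A_N$ before a step. The step replaces it by a normal subgroup whose quotient is cyclic or has order at most $(N-1)!<N!/2$. That normal subgroup is nontrivial, so it still contains $A_N$. The group thus remains transitive on the completions, and none of them becomes rational. $\Box$

## 5 Conclusion

We have counted the generic completions of a matrix whose diagonal blocks are known and whose inverse is known off the diagonal, for all block sizes. For blocks of a common size $m$, the reduction to a quadratic matrix equation is special to two blocks. With three blocks the number of completions is already exponential in $m^2$, and the Galois group permutes them arbitrarily.

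We have not determined whether $m^{-2}\log N_3(m)$ converges, nor the Galois group for unequal block sizes.
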